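# Exact Convergence Rates of Safe Active Learning for Multi-Output Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe active learning for multi-output Gaussian processes queries the input of largest predictive entropy among those currently judged safe. Li, Rakitsch and Zimmer (2022) bounded its average predictive uncertainty by a sum of single-output information gains. We determine the true rates. With fully observed outputs, the determinant of the predictive covariance decays at the product of single-output rates. For Matérn kernels this improves the earlier guarantee by a power of the sample size, even after the optimal information gain bounds are inserted into it. For these kernels we also find the exact leading constant, with fully or partially observed outputs, and show that the determinant rule learns every linear combination of the outputs at its own optimal rate. The results hold almost surely when the safe set is learned from noisy data.

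## 1 Introduction

Active learning (AL) chooses measurements one at a time in order to obtain an accurate model from few of them. In safe AL, each measurement must lie in a region that a second model currently considers safe. When the system has $P$ correlated outputs, a multi-output Gaussian process (MOGP) lets a measurement of one output inform the others.

Li et al. (2022) introduced safe AL for MOGPs. Their main result (Theorems 2 and 3) bounds the average predictive uncertainty over $n$ iterations by

$$O\Big(\frac1n\sum_{p=1}^P\gamma_p^{N_p}\Big).\tag{1}$$

Here $\gamma_p^{N_p}$ is the maximum information gain of output $p$ from its $N_p\le n$ measurements. Uncertainty means the determinant of the predictive covariance if all outputs are measured together, and the predictive variance if one is measured at a time.

For Matérn kernels of smoothness $\nu>1$ in dimension $D$, they deduce the rate $n^{-2\nu/(2\nu+D(D+1))}\log n$. The sharp information gain bounds of Janz et al. (2026) improve this to $n^{-a}$, where $a=2\nu/(2\nu+D)$. No better order can be extracted from (1).

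Several questions remain. The bound (1) has the same order for a $P\times P$ determinant as for one variance. A small determinant does not show that every output is learned. Moreover, (1) does not depend on the correlations between outputs, so it cannot show their benefit. Our contributions are as follows.

- We replace the sum in (1) by a product and obtain the exact order of the average determinant. For a common smoothness $\nu>0$ it is $n^{-Pa}$, $n^{-1}\log n$ or $n^{-1}$, according as $Pa<1$, $Pa=1$ or $Pa>1$. Mixed smoothness and squared exponential (SE) kernels are covered as well.
- For Matérn kernels, we show that the determinant rule controls the whole covariance matrix and attains the best possible leading constant.
- For partially observed outputs and Matérn kernels, we find the exact constant and the limiting allocation of measurements among the outputs.
- We prove that the learned safe sets almost surely satisfy our hypotheses, and that they converge to a union of connected components of the true safe set.

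Section 2 reviews related work and Section 3 describes the setting. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. Complete proofs are in the supplement.

## 2 Related Work

The analysis of Li et al. (2022) extends that of Zimmer et al. (2018) and rests on the information gain bounds of Srinivas et al. (2012). Those bounds were improved by Vakili et al. (2021), under an assumption on eigenfunctions, and by Iwazaki (2026). Janz et al. (2026) obtained the exact orders: $n^{D/(2\nu+D)}$ for Matérn kernels and $(\log n)^{D+1}/(\log\log n)^D$ for SE kernels. To our knowledge, (1) with these orders is the best previous guarantee. Our Lemma 8(ii) localizes their low-rank approximation argument.

Zhang et al. (2016) and Haddock et al. (2026) give approximation guarantees for the greedy selection of multi-output or grouped measurements. In particular, maximizing the determinant of the *noisy* predictive covariance is greedy for the information gain, which is submodular. The rule studied here uses the noise-free covariance. For $P\ge2$ it is a different rule, and those guarantees do not apply.

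Several of our tools have earlier sources.

- The comparison of variances with log-determinants goes back to Kiefer and Wolfowitz (1960) and Wynn (1970).
- Applying an information bound to a subsequence is the elliptical potential counting argument (Lattimore and Szepesvári, 2020, Exercise 19.3).
- Pauwels et al. (2018) found the scalar variance constant for a prescribed sampling density. Lemma 2 averages translates of a matrix version of their extremal function.
- The constant in Lemma 9 is the one suggested by the eigenvalue asymptotics of Widom (1963). Its proof uses covariance tapering (Furrer et al., 2006).

The expansion of safe sets has been studied for other acquisition rules by Sui et al. (2015), Lee et al. (2021), Bottero et al. (2022) and Hübotter et al. (2024). Theorem 6 uses the no-empty-ball idea of Vazquez and Bect (2010) and the martingale approach of Bect et al. (2019).

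## 3 Methods

We write $|K|$ for volume, $\preceq$ for the positive semidefinite order, and $e_p$ for the standard basis vectors. For numbers or matrices, $X\asymp Y$ means $cY\preceq X\preceq CY$, and $X\sim Y$ means that both constants can be taken to be $1+o(1)$. Constants $c,C>0$ may change from line to line and never depend on the iteration.

### 3.1 GP Regression

**Model.** Let $\mathcal X\subset\mathbb R^D$ be compact and convex, with nonempty interior. The linear model of coregionalization (LMC) is

$$f=Wg=\sum_{l=1}^Lw_lg_l,$$

where $w_l\in\mathbb R^P\setminus\{0\}$ and the $g_l$ are independent centred GPs on $\mathbb R^D$. The kernel $k_l$ of $g_l$ is either SE, in which case we put $\nu_l=\infty$, or Matérn with smoothness $\nu_l>0$:

$$k_l(x-x')=\int e^{2\pi i\omega\cdot(x-x')}\hat k_l(\omega)\,d\omega,\qquad \hat k_l(\omega)=c_l(\alpha_l^2+|\omega|^2)^{-\nu_l-D/2},\quad c_l,\alpha_l>0 .$$

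The spectral density of $f$ is $F=\sum_l\hat k_lw_lw_l^\top$. Measurement noise is independent and Gaussian, with covariance $R=\operatorname{diag}(\sigma_p^2)\succ0$. As in the theorems of Li et al., the hyperparameters are fixed. We assume $\operatorname{rank}W=P$, since otherwise the determinant criterion vanishes identically.

**Exponents.** Put $a(\nu)=2\nu/(2\nu+D)$ and $a(\infty)=1$. For $j=1,\dots,P$ define

$$\bar\nu_j=\min\big\{t:\dim\operatorname{span}\{w_l:\nu_l\le t\}\ge j\big\},\qquad a_j=a(\bar\nu_j),\qquad b_j=1-a_j,\qquad A=\sum_{j=1}^Pa_j .$$

If $L=P$, then $A=\sum_la(\nu_l)$. If all $\nu_l$ equal $\nu$, then $A=Pa(\nu)$.

**Adapted coordinates.** For each value $t$ among the $\nu_l$, let $\mathcal Z_t$ be the orthogonal complement of $\operatorname{span}\{R^{-1/2}w_l:\nu_l<t\}$ in $\operatorname{span}\{R^{-1/2}w_l:\nu_l\le t\}$. Choose an orthonormal basis of $\mathbb R^P$ with $u_j\in\mathcal Z_{\bar\nu_j}$, and let $T$ have rows $u_j^\top R^{-1/2}$. Then

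$$TRT^\top=I,\qquad (Tw_l)_j=0\quad\text{whenever }\nu_l<\bar\nu_j.\tag{2}$$

Suppose all kernels are Matérn, and let $z_l$ be the projection of $R^{-1/2}w_l$ onto $\mathcal Z_{\nu_l}$. The matrix $\sum_lc_lz_lz_l^\top$ is positive definite and preserves each $\mathcal Z_t$. In this case we take the $u_j$ to be its eigenvectors, with eigenvalues $\beta_j$, and set

$$\kappa(b)=\frac{\pi^{D/2}}{\Gamma(1+D/2)}\,\frac{\pi b}{\sin\pi b},\qquad C_*=\det R\,\prod_{j=1}^P\kappa(b_j)\beta_j^{b_j}.$$

### 3.2 Safe AL

**Acquisition.** Let $\Sigma_n(x)$ be the posterior covariance of $f(x)$ after $n$ queries. Iteration $k$ is given a nonempty compact safe set $S_k\subset\mathcal X$. The sets may depend on the data and need not be nested. Inputs may be repeated with fresh noise.

- With *fully observed outputs*, the query $x_k$ attains $d_k:=\max_{x\in S_k}\det\Sigma_{k-1}(x)$. Its precision matrix is $\Lambda_k=R^{-1}$.
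- With *partially observed outputs*, the query $(x_k,p_k)$ attains $s_k:=\max_{x\in S_k,\,p}\Sigma_{k-1}(x)_{pp}$. Its precision matrix is $\Lambda_k=\sigma_{p_k}^{-2}e_{p_k}e_{p_k}^\top$.

The quantities bounded in (1), at the worst safe test points, are $\frac1n\sum_{k\le n}d_k$ and $\frac1n\sum_{k\le n}s_k$.

**Safety condition.** A set is *eventually safe* if it lies in $S_k$ for all large $k$. The safe sets *settle with volume* $v>0$ if there are an open set $U$ and a compact set $E\supset U$, with $|U|=|E|=v$, such that:

- every compact subset of $U$ is eventually safe;
- every neighbourhood of $E$ contains $S_k$ for all large $k$.

A fixed safe set of positive volume whose boundary has volume zero is an example. Section 4.3 treats learned safe sets.

## 4 Asymptotic Convergence Analysis

### 4.1 Uncertainty Bound

We begin with an upper bound that holds for any MOGP with bounded variances, including convolution processes.

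**Lemma 1.** *Let the outputs be fully observed, and let $T$ be any matrix with $TRT^\top=I$. Let $\gamma_j^m$ be the maximum information gain of $(Tf)_j$ from $m$ unit-noise measurements in $\mathcal X$. Then the $m$-th largest of $d_1,\dots,d_n$ is at most*

$$C\prod_{j=1}^P\frac{\gamma_j^m}{m}.$$

*The same bound holds for $\det\Sigma_n(x)$ if $x$ belongs to at least $m$ of the sets $S_1,\dots,S_n$.*

For $T=R^{-1/2}$, these are the information gains in (1). The proof is in Supplement D.

Our lower bound involves

$$V(\Lambda)=\int\big(F(\omega)^{-1}+\Lambda\big)^{-1}d\omega .$$

This can be read as the posterior covariance when all of $\mathbb R^D$ is observed with precision $\Lambda$ per unit volume.

**Lemma 2.** *Let all kernels be Matérn. Take any $n$ measurements, with precision matrices $\Lambda_k$, and any measurable $K$ with $0<|K|<\infty$. Put $\bar\Lambda=|K|^{-1}\sum_{k\le n}\Lambda_k$. Then*

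$$\frac1{|K|}\int_K\Sigma_n(x)^{-1}dx\preceq V(\bar\Lambda)^{-1}.$$

*Consequently $|K|^{-1}\int_K\Sigma_n\succeq V(\bar\Lambda)$ and $\sup_K\det\Sigma_n\ge\det V(\bar\Lambda)$.*

The proof is in Supplement E. Lemma 7 shows that, as $\lambda\to\infty$,

$$\det V(\lambda R^{-1})\sim C_*\lambda^{-A},\qquad V(\lambda R^{-1})\asymp\sum_l\lambda^{-a(\nu_l)}w_lw_l^\top.\tag{3}$$

### 4.2 Convergence Guarantee

The first theorem gives the orders. It does not require the safe sets to settle.

**Theorem 3.** *Let $P\ge2$ and let the outputs be fully observed.*

*(a) For any mixture of Matérn and SE kernels, and any safe sets,*

$$\frac1n\sum_{k=1}^nd_k=\begin{cases}O(n^{-A}),&A<1,\\ O(n^{-1}\log n),&A=1,\\ O(n^{-1}),&A>1.\end{cases}$$

*Matching lower bounds hold whenever $\liminf_k|S_k|>0$.*

*(b) Let all kernels be Matérn, and let $U$ be a nonempty open set whose compact subsets are eventually safe. Then, uniformly on each compact subset of $U$,*

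$$\Sigma_n(x)\asymp\sum_{l=1}^Ln^{-a(\nu_l)}w_lw_l^\top .$$

By (b), the variance of a nonzero combination $u^\top f(x)$ has order $n^{-\min\{a(\nu_l):\,u^\top w_l\ne0\}}$. By Lemma 2 and (3), no design achieves a better order on a set of positive volume, even one built for that $u$.

Part (a) follows from the two lemmas. The difficulty in (b) is that a large variance in one direction could be hidden by a small variance in another. We exclude this by induction from the smoothest direction to the roughest, showing at each length scale that the queries neither leave holes nor crowd together. See Supplement F.

We next identify the leading constant.

**Theorem 4.** *Let all kernels be Matérn, let the outputs be fully observed, and let the safe sets settle with volume $v$. Put $V_n=V(nR^{-1}/v)$.*

*(a) For every eventually safe compact $K$ with $|K|>0$,*

$$\max_{x\in K}\det\Sigma_n(x)\sim\det V_n\sim C_*(v/n)^A .$$

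*(b) For every compact $K\subset U$,*

$$\int_K\big\|V_n^{-1/2}\Sigma_n(x)V_n^{-1/2}-I\big\|\,dx\to0 .$$

*(c) If $A\le1$, then $\sum_{k\le n}d_k\sim C_*v^A\sum_{k\le n}k^{-A}$.*

By Lemma 2, every $n$-point design has maximal determinant at least $\det V_n$ on $E$, and mean covariance at least $V_n$ there. The rule attains both values on every compact subset of $U$ of positive volume. If the safe set is fixed, we may take $K=E$ in (a), so the ratio to the best $n$-point design tends to one.

The proof, in Supplement G, measures how far each adapted coordinate falls short of its largest possible information gain. The inequality of arithmetic and geometric means forces a weighted sum of these deficits to zero.

For partially observed outputs, only the roughest latent processes matter at leading order. Put $\nu=\min_l\nu_l$, $a=a(\nu)$, $b=1-a$ and $\kappa=\kappa(b)$. An *allocation* is a nonnegative diagonal $P\times P$ matrix $\Pi$ of trace one. Define

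$$B=\sum_{l:\,\nu_l=\nu}c_lw_lw_l^\top,\qquad \psi(\Pi)=\operatorname{tr}\big[(B^{1/2}\Pi B^{1/2})^b\big],\qquad \Psi(B)=\max_\Pi\psi(\Pi).$$

Let $t_n=\sum_{k\le n}\sigma_{p_k}^{-2}$ be the total precision, and let $\Pi_n=t_n^{-1}\sum_{k\le n}\Lambda_k$.

**Theorem 5.** *Let all kernels be Matérn, let the outputs be partially observed, and let the safe sets settle with volume $v$. Put $r(t)=\kappa\Psi(B)(v/t)^a$.*

*(a) For every eventually safe compact $K$ with $|K|>0$,*

$$\max_{x\in K,\,p}\Sigma_n(x)_{pp}\sim r(t_n).$$

*Moreover, $\sum_{k\le n}s_k\sim\sum_{k\le n}r(t_k)$.*

*(b) We have $\psi(\Pi_n)\to\Psi(B)$. If $B\succ0$, the maximizer $\Pi^*$ is unique, $\Pi_n\to\Pi^*$, and $t_n\sim n/\operatorname{tr}(R\Pi^*)$.*

*(c) As $t\to\infty$, every design of total precision $t$ has maximal variance at least $(1-o(1))r(t)$ on $E$.*

When all noise variances equal $\sigma^2$, we have $t_n=n/\sigma^2$, so (c) covers all designs with $n$ measurements. With unequal noise, the comparison is at equal total precision. The proof is in Supplement H.

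### 4.3 Extension to Learned Safe Sets

Let the safety function $h$ be a GP on $\mathcal X$ with continuous paths and positive variance at every point. Each query also returns $h(x_k)$ with independent Gaussian noise of fixed positive variance. Fix a starting point $x_\circ\in\mathcal X$, a threshold $z_{\max}$ and $\delta\in(0,1)$. Let $S_1=\{x_\circ\}$ and

$$S_{n+1}=\{x_\circ\}\cup\big\{x\in\mathcal X:\ \mathbb P(h(x)\le z_{\max}\mid\mathcal F_n)\ge1-\delta\big\},$$

where $\mathcal F_n$ is generated by the first $n$ safety measurements. Ties in the acquisition are broken measurably using past safety data. This is the safety constraint of Li et al., with a weak inequality and with the starting point retained, so that the maximum always exists.

**Theorem 6.** *Let all latent kernels be Matérn, and use either acquisition rule. Almost surely on the event $h(x_\circ)<z_{\max}$, the safe sets settle with $U=U_0\cap\operatorname{int}\mathcal X$. Here $U_0$ is a union of connected components of $\{x\in\mathcal X:h(x)<z_{\max}\}$, and it contains $x_\circ$.*

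Thus Theorems 3–5 apply with $v=|U_0|$. If the true safe set $\{h<z_{\max}\}$ is connected, $v$ is its volume, and having to learn it does not change the leading constants. The proof is in Supplement I.

## 5 Examples

**Fully observed outputs.** With a common Matérn smoothness, the constant is $C_*=\kappa^P(\det B)^b(\det R)^a$. The table compares rates for the determinant, using $\nu=5/2$ and the dimensions of the three experiments of Li et al.

| $(D,P)$ | Average: Li et al. | Average: (1) with Janz et al. | Average: Theorem 3 | Last iterate: Theorem 4 |
|---|---|---|---|---|
| $(1,2)$ | $n^{-5/7}\log n$ | $n^{-5/6}$ | $n^{-1}$ | $n^{-5/3}$ |
| $(2,4)$ | $n^{-5/11}\log n$ | $n^{-5/7}$ | $n^{-1}$ | $n^{-20/7}$ |
| $(14,2)$ | $n^{-1/43}\log n$ | $n^{-5/19}$ | $n^{-10/19}$ | $n^{-10/19}$ |

For SE kernels and $P\ge2$, Theorem 3 removes the entire logarithmic factor from the average.

**The benefit of correlation.** Take partially observed outputs with equal noise. Let $B$ have unit diagonal and off-diagonal entries $\varrho\in[0,1)$. By symmetry and concavity, $\Pi^*=I/P$. Independent GPs with the same marginal kernels form an LMC with $B=I$.

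Compare the numbers of queries that the two models need to reach the same small maximal variance, at equal safe volume. By Theorem 5, their ratio tends to

$$\left(\frac{(1+(P-1)\varrho)^b+(P-1)(1-\varrho)^b}{P}\right)^{1/a}.$$

This decreases from $1$ at $\varrho=0$ towards $1/P$ as $\varrho\to1$.

## 6 Conclusion

For Matérn LMC models, entropy-based safe AL attains the optimal rate and leading constant inside the safe region it discovers. The determinant rule does so for all outputs at once. For SE kernels we determine the exact order of the average determinant, but we do not improve the known bound for partially observed outputs. The results are asymptotic and assume fixed hyperparameters.

## References

- Bect, J., Bachoc, F. and Ginsbourger, D. (2019). A supermartingale approach to Gaussian process based sequential design of experiments. *Bernoulli*.
- Bottero, A. G., Luis, C. E., Vinogradska, J., Berkenkamp, F. and Peters, J. (2022). Information-theoretic safe exploration with Gaussian processes. *NeurIPS*.
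- Furrer, R., Genton, M. G. and Nychka, D. (2006). Covariance tapering for interpolation of large spatial datasets. *J. Comput. Graph. Statist.*
- Haddock, J., Murray, R. and Scott, M. T. (2026). Block column subset selection: understanding greedy volume pivoting. arXiv:2612.15880.
- Hübotter, J., Sukhija, B., Treven, L., As, Y. and Krause, A. (2024). Transductive active learning: theory and applications. arXiv:2402.15898.
- Iwazaki, S. (2026). Tighter regret lower bound for Gaussian process bandits with squared exponential kernel in hypersphere. arXiv:2602.17940.
- Janz, D., Akhavan, A. and Tsybakov, A. B. (2026). Maximum effective dimension and information gain. arXiv:2608.24450.
- Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canad. J. Math.*
- Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.
- Lee, C., Wang, X., Wu, J. and Yue, X. (2021). Failure-averse active learning for physics-constrained systems. arXiv:2110.14443.
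- Li, C.-Y., Rakitsch, B. and Zimmer, C. (2022). Safe active learning for multi-output Gaussian processes. *AISTATS*, PMLR 151, 4512–4551.
- Pauwels, E., Bach, F. and Vert, J.-P. (2018). Relating leverage scores and density using regularized Christoffel functions. *NeurIPS*.
- Srinivas, N., Krause, A., Kakade, S. and Seeger, M. (2012). Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. *IEEE Trans. Inf. Theory*.
- Sui, Y., Gotovos, A., Burdick, J. and Krause, A. (2015). Safe exploration for optimization with Gaussian processes. *ICML*.
- Vakili, S., Khezeli, K. and Picheny, V. (2021). On information gain and regret bounds in Gaussian process bandits. *AISTATS*.
- Vazquez, E. and Bect, J. (2010). Convergence properties of the expected improvement algorithm with fixed mean and covariance functions. *J. Statist. Plann. Inference*.
- Widom, H. (1963). Asymptotic behavior of the eigenvalues of certain integral equations. *Trans. Amer. Math. Soc.*
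- Wynn, H. P. (1970). The sequential generation of D-optimum experimental designs. *Ann. Math. Statist.*
- Zhang, Y., Hoang, T. N., Low, K. H. and Kankanhalli, M. (2016). Near-optimal active learning of multi-output Gaussian processes. *AAAI*.
- Zimmer, C., Meister, M. and Nguyen-Tuong, D. (2018). Safe active learning for time-series modeling with Gaussian processes. *NeurIPS*.

---

# Supplementary Material

## Overview

Section A collects standard facts. Section B states three additional lemmas and a corollary, which are proved in Section C. Sections D–I prove the results of the main text in order.

## A Multi-output Gaussian Processes

**Variational formulas.** A model with spectral density $F\succ0$ has a reproducing kernel Hilbert space (RKHS) with norm $\|\phi\|^2=\int\hat\phi^*F^{-1}\hat\phi$. The posterior kernel is the reproducing kernel for the norm

$$\|\phi\|_n^2=\|\phi\|^2+\sum_{k\le n}\phi(x_k)^\top\Lambda_k\phi(x_k).$$

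Hence $\Sigma_n(x)\succ0$, and

$$u^\top\Sigma_n(x)u=\sup_{\|\phi\|_n\le1}(u^\top\phi(x))^2,\qquad \phi(x)^\top\Sigma_n(x)^{-1}\phi(x)\le\|\phi\|_n^2.\tag{4}$$

In particular, $F\asymp F'$ implies $\Sigma_n\asymp\Sigma'_n$, uniformly over designs. Discarding measurements can only increase a posterior covariance.

**Information gain.** Consider scalar measurements with noise variances $\sigma_{p_k}^2$. Let $s_k$ be the posterior variance of the $k$-th noise-free value, given the earlier measurements. For a finite index set $J$, put $G(J)=\log\det(I+\mathbf K_J)$, where $\mathbf K_J$ is the covariance matrix of the noise-free values divided by their noise standard deviations. This is twice the information gain.

The quantity $G$ is monotone and subadditive in the kernel, and subadditive in $J$. Discarding the measurements outside $J$ and using the chain rule gives

$$c\sum_{k\in J}s_k\le\sum_{k\in J}\log(1+s_k/\sigma_{p_k}^2)\le G(J).\tag{5}$$

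The first inequality holds because the prior variances are bounded. Inequality (5) remains true if $G$ is computed from the posterior kernel at a time $m<\min J$.

For an SE kernel on a bounded domain, $G(J)=O(\log^{D+1}(1+\#J))$ uniformly over designs (Srinivas et al., 2012, Theorem 5; Janz et al., 2026, Table 1).

**Scalar coordinates.** Let the outputs be fully observed and let $TRT^\top=I$. Write $s_{j,n}(x)$ for the posterior variance of $(Tf)_j(x)$ given only the $j$-th coordinates of the first $n$ transformed observations. These have unit noise. Write $G_j$ for the corresponding $G$. Hadamard's inequality gives

$$\det\Sigma_n(x)\le\det R\,\prod_js_{j,n}(x).\tag{6}$$

**Two integrals.** For $y>0$ and $0<b<1$,

$$\int_{\mathbb R^D}\frac{y\,d\xi}{y+|\xi|^{D/b}}=\kappa(b)y^b,\qquad\int_{\mathbb R^D}\log(1+y|\xi|^{-D/b})\,d\xi=\frac{\kappa(b)}by^b.\tag{7}$$

The first is a beta integral in polar coordinates. The second follows on dividing the first by $y$ and integrating in $y$.

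## B Additional Lemmas

**Lemma 7.** *Let all kernels be Matérn, and let $T$ be as in Section 3.1. As $|\omega|\to\infty$ and $\lambda\to\infty$,*

$$TF(\omega)T^\top\sim\operatorname{diag}\big(\beta_j|\omega|^{-D/b_j}\big),\qquad TV(\lambda R^{-1})T^\top\sim\operatorname{diag}\big(\kappa(b_j)\beta_j^{b_j}\lambda^{-a_j}\big).$$

*Moreover, (3) holds.*

**Lemma 8.** *Consider a scalar GP with spectral density $\asymp(1+|\omega|)^{-2\nu-D}$, unit noise, and posterior variance $s_n(x)$. Put $a=a(\nu)$ and $b=1-a$. Let $Q$ be a cube of side $\ell\le\ell_0$. The following hold with constants depending only on the kernel and $\ell_0$.*

*(i) There is a linear map $\phi\mapsto\zeta_\phi$ from the RKHS to the polynomials of degree at most $\lfloor\nu\rfloor$ such that $\sup_Q|\phi-\zeta_\phi|\le C\ell^\nu\|\phi\|$.*

*(ii) Suppose $s_m\le\theta$ on $Q$. For any $N$ further inputs in $Q$, the posterior kernel at time $m$ gives*

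$$G\le C\log(1+N\theta)+CN^b\ell^{Da}.$$

*(iii) At the centre $x$ of $Q$, we have $1/s_n(x)\le C\ell^{-2\nu}+\#\{k\le n:x_k\in Q\}$.*

**Lemma 9.** *Let all kernels be Matérn, let $a,b,\kappa,B$ be as in Theorem 5, and let $E\subset\mathbb R^D$ be compact. Then*

$$\limsup_{t\to\infty}\ t^{-b}\sup G\le\frac\kappa b\,\Psi(B)\,|E|^a,$$

*where the supremum is over all collections of scalar measurements in $E$ with total precision at most $t$.*

**Corollary 9.1.** *In the same setting, take any infinite sequence of scalar measurements such that every neighbourhood of $E$ contains all but finitely many inputs. Then $s_k\to0$ and*

$$\limsup_{n\to\infty}\ t_n^{-b}\sum_{k\le n}\sigma_{p_k}^{-2}s_k\le\frac\kappa b\,\Psi(B)\,|E|^a .$$

Both statements also apply to the one-output model $(Tf)_j$. By (2), its least smoothness is $\bar\nu_j$, its matrix $B$ is the number $\beta_j$, and $\Psi=\beta_j^{b_j}$.

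## C Proof of Additional Lemmas

### C.1 Proof of Lemma 7

The entry $(Tw_l)_j$ vanishes if $\nu_l<\bar\nu_j$, and equals $u_j^\top z_l$ if $\nu_l=\bar\nu_j$. Also $u_j^\top z_l=0$ if $\nu_l\ne\bar\nu_j$. In every case, therefore,

$$|\omega|^{D/(2b_j)}\hat k_l(\omega)^{1/2}(Tw_l)_j\to c_l^{1/2}u_j^\top z_l .$$

Summing the outer products over $l$ gives the limit $\operatorname{diag}(\beta_j)$. This is the first claim.

Next,

$$TV(\lambda R^{-1})T^\top=\int\big((TFT^\top)^{-1}+\lambda I\big)^{-1}d\omega .$$

Fix $\varepsilon\in(0,1)$. Outside a fixed ball, the integrand lies between $1-\varepsilon$ and $1+\varepsilon$ times $\operatorname{diag}\big((\beta_j^{-1}|\omega|^{D/b_j}+\lambda)^{-1}\big)$. The ball contributes $O(1/\lambda)$ to either integral, which is negligible because $a_j<1$. Now (7) gives the second claim. Taking determinants gives the first part of (3).

Finally, $\lambda^{(a_j-a(\nu_l))/2}(Tw_l)_j\to u_j^\top z_l$, and the $z_l$ span $\mathbb R^P$. Hence

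$$T\Big(\sum_l\lambda^{-a(\nu_l)}w_lw_l^\top\Big)T^\top\asymp\operatorname{diag}(\lambda^{-a_j}),$$

which gives the second part of (3). ∎

### C.2 Proof of Lemma 8

(i) Take the part of $\phi$ with frequencies $|\omega|\le1/\ell$, and let $\zeta_\phi$ be its Taylor polynomial of degree $\lfloor\nu\rfloor$ at the centre of $Q$. On $Q$,

$$|\phi-\zeta_\phi|\le C\int|\hat\phi(\omega)|\min(1,\ell|\omega|)^{\lfloor\nu\rfloor+1}d\omega .$$

By Cauchy–Schwarz, the square of this is at most

$$C\|\phi\|^2\int|\omega|^{-2\nu-D}\min(1,\ell|\omega|)^{2\lfloor\nu\rfloor+2}d\omega\le C\|\phi\|^2\ell^{2\nu}.$$

The integral converges because $0<\nu<\lfloor\nu\rfloor+1$.

(ii) Let $q$ be the dimension of the polynomial space. Split $Q$ into $M^D$ equal cubes and apply (i) on each. Every evaluation functional on $Q$ is then within $C(\ell/M)^\nu$ of a fixed space of functionals of dimension at most $qM^D$. This holds in the dual norm of $\|\cdot\|$, and hence in the smaller dual norm of $\|\cdot\|_m$.

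The eigenvalues $\mu_1\ge\mu_2\ge\cdots$ of the posterior Gram matrix, padded with zeros, therefore satisfy

$$\sum_{i>qM^D}\mu_i\le CN(\ell/M)^{2\nu}\qquad(M\ge1).$$

It follows that $\mu_{2qM^D}\le CN\ell^{2\nu}M^{-2\nu-D}$, and so $\mu_i\le CN\ell^{2\nu}i^{-1/b}$ for $i\ge2q$. Also $\mu_i\le N\theta$ for all $i$. Thus

$$G\le2q\log(1+N\theta)+\int_0^\infty\log(1+CN\ell^{2\nu}y^{-1/b})\,dy .$$

The integral is a constant times $(N\ell^{2\nu})^b=N^b\ell^{Da}$.

(iii) Let $\chi$ be smooth and supported in the centred unit cube, with $|\chi|\le1=\chi(0)$. By scaling, $\phi=\chi((\cdot-x)/\ell)$ has $\|\phi\|^2\le C\ell^{-2\nu}$. Apply (4). ∎

### C.3 Proof of Lemma 9

Fix $\varepsilon>0$. Cover $E$ by $N$ disjoint half-open grid cubes of side $\ell$, with $N\ell^D<|E|+\varepsilon$. Choose $\tau>\ell$ such that $v':=N\tau^D<|E|+\varepsilon$.

**Step 1: dominate by compactly supported kernels.** Choose a smooth even $\chi$ supported in $\{|x|<\tau-\ell\}$, with $\chi(0)=1$, $\hat\chi\ge0$ and $\hat\chi(0)>0$. A normalized self-convolution of a nonnegative even bump will do.

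The ratio $\hat k_l(\omega-\xi)/\hat k_l(\omega)$ tends to $1$ as $|\omega|\to\infty$, and it is at most $C(1+|\xi|)^{2\nu_l+D}$. Dominated convergence gives $\widehat{\chi k_l}=\hat\chi*\hat k_l\sim\hat k_l$. Hence $(1+\varepsilon)\widehat{\chi k_l}\ge\hat k_l$ outside a ball.

For large $M\ge1$, the Fourier transform of $\chi(M\cdot)$ is positive on that ball. So, for large $C$, the kernel

$$k_l'=(1+\varepsilon)\chi k_l+C\chi(M\cdot)$$

is supported in $\{|x|<\tau-\ell\}$ and satisfies $\hat k'_l\ge\hat k_l$ and $\hat k_l'\sim(1+\varepsilon)\hat k_l$.

Replacing each $k_l$ by $k_l'$ increases $G$. Outside a fixed ball, the new spectral density satisfies

$$F'(\omega)\preceq|\omega|^{-D/b}B_\varepsilon,\qquad B_\varepsilon=(1+\varepsilon)B+\varepsilon I.\tag{8}$$

**Step 2: use Fourier series on each cube.** Put $\Omega=\tau^{-1}\mathbb Z^D$. For $x,x'$ in the same cube, the support condition and Poisson summation give

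$$k_l'(x-x')=\tau^{-D}\sum_{\omega\in\Omega}\hat k_l'(\omega)e^{2\pi i\omega\cdot(x-x')}.$$

The normalized Gram matrix of the measurements in a cube $Q$ is therefore $\Xi\Xi^*$, where row $k$ of $\Xi$ consists of the blocks

$$\sigma_{p_k}^{-1}\tau^{-D/2}e^{2\pi i\omega\cdot x_k}e_{p_k}^\top F'(\omega)^{1/2},\qquad\omega\in\Omega .$$

We have $\det(I+\Xi\Xi^*)=\det(I+\Xi^*\Xi)$. Apply Fischer's inequality to the frequency blocks, first for finitely many frequencies and then in the limit. With $\Lambda_Q=\sum_{x_k\in Q}\Lambda_k$, the measurements in $Q$ satisfy

$$G\le\sum_{\omega\in\Omega}\log\det\big(I+\tau^{-D}F'(\omega)^{1/2}\Lambda_QF'(\omega)^{1/2}\big).$$

There is an allocation $\Pi$ with $\sum_Q\Lambda_Q\preceq t\Pi$. Subadditivity over the cubes and concavity of $\log\det$ give, for the whole design,

$$G\le N\sum_{\omega\in\Omega}\log\det\Big(I+\frac t{v'}\Pi^{1/2}F'(\omega)\Pi^{1/2}\Big).\tag{9}$$

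**Step 3: pass to the limit.** The function $\log(1+|\xi|^{-D/b})$ is integrable and radially decreasing, so its Riemann sums with the origin omitted converge to its integral. By (7), for all $y\ge0$,

$$\sum_{\omega\in\Omega\setminus\{0\}}\log(1+y|\omega|^{-D/b})\le(1+\varepsilon)\tau^D\frac\kappa by^b+C .$$

The finitely many frequencies not covered by (8) contribute $O(\log t)$ to (9). For the others, use (8) and apply the last display to each eigenvalue of $(t/v')\Pi^{1/2}B_\varepsilon\Pi^{1/2}$. Uniformly over designs, this gives

$$G\le(1+\varepsilon)\frac\kappa b\Psi(B_\varepsilon)(v')^at^b+O(\log t).$$

Let $t\to\infty$ and then $\varepsilon\to0$, using continuity of $\Psi$. ∎

### C.4 Proof of Corollary 9.1

All inputs lie in a compact set. By (5) and Lemma 9, any $m$ of the $s_k$ have sum $O(m^b)$. Since $b<1$, only finitely many exceed any given positive number. Thus $s_k\to0$.

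Fix $\varepsilon>0$ and a compact neighbourhood $E'$ of $E$ with $|E'|<|E|+\varepsilon$. For large $k$, we have $x_k\in E'$ and

$$s_k/\sigma_{p_k}^2\le(1+\varepsilon)\log(1+s_k/\sigma_{p_k}^2).$$

Apply (5) and Lemma 9 to these indices, and let $\varepsilon\to0$. ∎

## D Proof of Lemma 1

Let $J$ be any set of $m$ indices. By (6), Hölder's inequality and (5),

$$m\min_{k\in J}d_k^{1/P}\le C\sum_{k\in J}\prod_js_{j,k-1}(x_k)^{1/P}\le C\prod_jG_j(J)^{1/P}.$$

Hence

$$\min_{k\in J}d_k\le C\prod_j\frac{G_j(J)}m.\tag{10}$$

We have $G_j(J)\le2\gamma_j^m$. For the first claim, let $J$ index the $m$ largest values. For the second, take $m$ indices $k\le n$ with $x\in S_k$, and use $\det\Sigma_n(x)\le\det\Sigma_{k-1}(x)\le d_k$. ∎

## E Proof of Lemma 2

Write $V=V(\bar\Lambda)$ and fix $u\in\mathbb R^P$. Define $\phi$ by

$$\hat\phi=(F^{-1}+\bar\Lambda)^{-1}V^{-1}u .$$

This transform is real and even, so $\phi$ is real. Also $\phi(0)=u$, and Plancherel's theorem gives

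$$\|\phi\|^2+\int\phi^\top\bar\Lambda\phi=u^\top V^{-1}u .$$

Applying (4) to $\phi(\cdot-x)$ gives

$$u^\top\Sigma_n(x)^{-1}u\le\|\phi\|^2+\sum_{k\le n}\phi(x_k-x)^\top\Lambda_k\phi(x_k-x).$$

Average over $x\in K$, and extend the integrals in the sum to $\mathbb R^D$. The right side is then at most $u^\top V^{-1}u$, which proves the first claim. The other two follow from Jensen's inequality, because matrix inversion is convex and $\log\det$ is concave. ∎

## F Proof of Theorem 3

### F.1 Part (a)

Use the adapted matrix $T$. By (2), coordinate $j$ involves only latent processes with $\nu_l\ge\bar\nu_j$. Apply Lemma 8(ii), on a cube containing $\mathcal X$, to each Matérn latent process, and the cited bound to each SE process. By subadditivity in the kernel, $\gamma_j^m=O(m^{b_j})$ if $\bar\nu_j<\infty$, and $\gamma_j^m$ is polylogarithmic otherwise.

If all $\bar\nu_j$ are finite, Lemma 1 gives $\sum_{k\le n}d_k\le C\sum_{m\le n}m^{-A}$. Otherwise $A>1$, because $P\ge2$, and the series converges despite the logarithmic factors. This proves the upper bounds.

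For $A>1$, the lower bound follows from $d_1>0$. For $A\le1$, all $\bar\nu_j$ are finite, so the Matérn columns of $W$ have rank $P$. Conditioning on the SE processes only decreases posterior covariances. Lemma 2 and (3), applied to the remaining model with $K=S_k$, give $d_k\ge ck^{-A}$ for large $k$. ∎

### F.2 Part (b)

By Lemma 7, continuity and positive definiteness,

$$TF(\omega)T^\top\asymp\operatorname{diag}\big((1+|\omega|)^{-2\bar\nu_j-D}\big)\quad\text{on }\mathbb R^D .$$

By (4), it follows that

$$T\Sigma_n(x)T^\top\asymp\operatorname{diag}(s_{j,n}(x)),\tag{11}$$

and that $s_{j,n}\asymp s_{i,n}$ when $\bar\nu_j=\bar\nu_i$. Put $\tilde s_{j,n}=n^{a_j}s_{j,n}$. By Lemma 7, it suffices to show that $\tilde s_{j,n}\asymp1$ on compact subsets of $U$, for every $j$.

Consider the following statement.

**H($i$).** For each compact $K\subset U$ there are $c,C>0$ such that, for large $n$,

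$$\prod_{j\le i}\tilde s_{j,n}\le C\ \text{ on }K,\qquad\text{and}\qquad\prod_{j\le i}\tilde s_{j,n}(x_{n+1})\ge c\ \text{ if }x_{n+1}\in K .$$

Statement H($P$) holds by (11). Its upper bound follows from Lemma 1, since $K$ lies in at least half of the first $n$ safe sets. Its lower bound follows from Lemma 2 and (3), since $S_{n+1}$ eventually contains a fixed ball.

We show that H($i$) implies $\tilde s_{i,n}\asymp1$ on compact subsets of $U$. Dividing by $\tilde s_{i,n}$ then gives H($i-1$), and downward induction completes the proof. Define

$$\ell_j(n)=n^{-b_j/D},\qquad\text{so that}\qquad n\,\ell_j(n)^D=\ell_j(n)^{-2\bar\nu_j}=n^{a_j}.$$

Fix a compact $K\subset U$ and $x\in K$. At large times, all cubes below lie in a fixed compact subset of $U$. All constants are uniform in $x$.

**Step 1: upper bound.** Let $Q$ be the cube with centre $x$ and side $\ell=\ell_i(n)$, and let $2Q$ be its concentric double. By H($i$), at each point of $Q$ some factor $\tilde s_{j,n}$ with $j\le i$ is at most $C$. Hence there are $j\le i$ and a measurable $Y\subset Q$ such that $|Y|\ge|Q|/P$ and $\tilde s_{j,n}\le C$ on $Y$.

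Take $\phi$ in the RKHS of coordinate $i$, with $\|\phi\|_n\le1$. Let $\zeta$ be its polynomial from Lemma 8(i) on $2Q$, and put $M=\sup_{2Q}|\zeta|$. Then

$$\sup_{2Q}|\phi-\zeta|^2\le Cn^{-a_i},\qquad\sup_{2Q}|\nabla\zeta|\le\frac{CM}\ell,\qquad M^2\le\frac C{|Q|}\int_Y\zeta^2.\tag{12}$$

The second inequality is equivalence of norms after rescaling. If the third failed uniformly in $Y$, rescaling and compactness would give a nonzero polynomial whose square has arbitrarily small integrals over subsets of the unit cube of volume at least $1/P$. This is impossible, because its zero set has volume zero.

If $\bar\nu_j=\bar\nu_i$, then $\phi^2\le s_{i,n}\le Cn^{-a_i}$ on $Y$. By (12), $M^2\le Cn^{-a_i}$.

If $\bar\nu_j<\bar\nu_i$, put $\ell'=C_0\ell_j(n)=o(\ell)$, and let $Q_y$ be the cube with centre $y$ and side $\ell'$. For a large enough constant $C_0$, Lemma 8(iii) for coordinate $j$ shows that each $Q_y$ with $y\in Y$ contains at least $cn(\ell')^D$ of the first $n$ queries. For each such query, (12) gives

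$$\zeta(y)^2\le C\big(\phi(x_k)^2+n^{-a_i}+M^2(\ell'/\ell)^2\big).$$

Average over the queries in $Q_y$, and then integrate over $y\in Y$. A given $x_k$ lies in $Q_y$ for a set of $y$ of volume at most $(\ell')^D$, and $\sum_{k\le n}\phi(x_k)^2\le1$. Therefore

$$M^2\le\frac C{n\ell^D}+Cn^{-a_i}+C(\ell'/\ell)^2M^2 .$$

For large $n$, this again gives $M^2\le Cn^{-a_i}$.

In both cases $\phi(x)^2\le Cn^{-a_i}$. By (4), $\tilde s_{i,n}(x)\le C$.

**Step 2: the queries do not crowd.** Let $m$ be large, and let $Q$ have centre $x$ and side $\ell=\ell_i(m)$. By H($i$), each $k\in(m,2m]$ with $x_k\in Q$ satisfies

$$s_{j,k-1}(x_k)\ge cm^{-a_j}$$

for some $j\le i$. Let $N_j\le m$ count the indices for which this holds with a given $j$. We bound $N_j$ using (5) and Lemma 8(ii), with the posterior at time $m$.

If $\bar\nu_j=\bar\nu_i$, Step 1 on a slightly larger compact set allows $\theta=Cm^{-a_i}$. Then $X=N_jm^{-a_i}$ satisfies

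$$cX\le C\log(1+CX)+CX^{b_i},$$

so $X\le C$.

If $\bar\nu_j<\bar\nu_i$, take $\theta$ to be the prior variance. Then

$$cN_jm^{-a_j}\le C\log m+CN_j^{b_j}\ell^{Da_j}.$$

Hence $N_j\le C\max(m^{a_j}\log m,\ m\ell^D)\le Cm^{a_i}$, because $a_j<a_i$.

Thus $Q$ receives at most $Cm^{a_i}$ queries during $(m,2m]$. The cube with centre $x$ and side $\ell_i(n)$ lies in $Q$ whenever $m\le n$. Summing over $m=m_0,2m_0,4m_0,\dots$ below $n$, for a fixed large $m_0$, shows that this cube contains at most $m_0+Cn^{a_i}$ of the first $n$ queries.

**Step 3: lower bound.** Lemma 8(iii) and Step 2 give $1/s_{i,n}(x)\le Cn^{a_i}$. Thus $\tilde s_{i,n}(x)\ge c$. ∎

## G Proof of Theorem 4

For $t\ge1$, put

$$r_j(t)=\kappa(b_j)\beta_j^{b_j}(v/t)^{a_j},\qquad \bar d(t)=\det R\prod_jr_j(t)=C_*(v/t)^A,\qquad \rho(t)=\Big(\frac{d_{\lceil t\rceil}}{\bar d(t)}\Big)^{1/P}.$$

By (3), $\det V_n\sim\bar d(n)$.

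**Step 1: two one-sided bounds.** Apply Lemma 2 and (3) to a compact $K\subset U$ of positive volume. Since $K$ is eventually safe, $\liminf_kd_k/\bar d(k)\ge(|K|/v)^A$. Letting $|K|\to v$ gives

$$\liminf_{t\to\infty}\rho(t)\ge1.\tag{13}$$

Define the accumulated variances and their deficits by

$$H_j(t)=\int_0^ts_{j,\lceil\tau\rceil-1}(x_{\lceil\tau\rceil})\,d\tau,\qquad\Delta_j(t)=\frac1{b_j}-\frac{H_j(t)}{t\,r_j(t)}.$$

Corollary 9.1, applied to coordinate $j$, gives

$$\liminf_{t\to\infty}\Delta_j(t)\ge0.\tag{14}$$

**Step 2: the deficits vanish.** The functions $\Delta_j$ are continuous and piecewise smooth. Since $t\,r_j(t)$ is proportional to $t^{b_j}$, at non-integer $t$ we have

$$t\Delta_j'=1-H_j'/r_j-b_j\Delta_j .$$

By (6) and the inequality of arithmetic and geometric means, $\sum_jH_j'/r_j\ge P\rho$. Thus $\Delta=\sum_j\Delta_j$ satisfies

$$t\Delta'\le-P(\rho-1)-\sum_jb_j\Delta_j.\tag{15}$$

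Put $b_0=\min_jb_j>0$. By (13) and (14), the right side is at most $-b_0\Delta+o(1)$. Hence $(t^{b_0}\Delta)'\le o(t^{b_0-1})$, and integration gives $\limsup\Delta\le0$. Together with (14), this shows that $\Delta_j\to0$ for every $j$.

**Step 3: upper bound at the last iterate.** Fix $\theta\in(0,1)$. Integrating (15) against $dt/t$ gives

$$\limsup_{n\to\infty}\int_{\theta n}^n(\rho(t)-1)\frac{dt}t\le0 .$$

Let $K$ be compact and eventually safe, and put $M_n=\max_K\det\Sigma_n$. For large $n$ and $t\in[\theta n,n]$, we have $d_{\lceil t\rceil}\ge M_n$ and $\bar d(t)\le\theta^{-A}\bar d(n)$. So $\rho(t)^P\ge\theta^AM_n/\bar d(n)$ on this interval, and $\limsup_nM_n/\bar d(n)\le\theta^{-A}$. Letting $\theta\to1$ gives

$$\limsup_{n\to\infty}M_n/\det V_n\le1.\tag{16}$$

**Step 4: the whole matrix.** Put $Z_n=V_n^{1/2}\Sigma_n^{-1}V_n^{1/2}$. Lemma 2 on $U$ gives $\int_U\operatorname{tr}Z_n\le Pv$. On a compact $K\subset U$, (16) gives $-\log\det Z_n\le o(1)$ uniformly. Therefore

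$$\limsup_{n\to\infty}\int_K\big(\operatorname{tr}Z_n-\log\det Z_n-P\big)\le P(v-|K|).$$

The integrand is the sum of $z-\log z-1\ge0$ over the eigenvalues $z$ of $Z_n$. Enlarging $K$ within $U$ shows that the left side is zero. Hence $Z_n\to I$ in measure on $U$.

An eventually safe compact set lies in $E$, and $|E\setminus U|=0$. If it has positive volume, convergence in measure gives the lower bound matching (16). This proves (a).

By (3) and Section F.2, which does not use $P\ge2$, the matrices $Z_n^{-1}$ are uniformly bounded on compact subsets of $U$. Bounded convergence proves (b).

**Step 5: the average.** The lower bound in (c) follows from (13). For the upper bound, fix $\varepsilon>0$. Choose a compact $K\subset U$ and a compact neighbourhood $E'$ of $E$ such that $E''=E'\setminus\operatorname{int}K$ has volume less than $\varepsilon$.

Only finitely many queries fall outside $E'$. Those in $K$ satisfy $d_k\le(1+o(1))\bar d(k)$, by (16).

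For those in $E''$, apply (10) and Lemma 9 on $E''$. For all $m$ beyond a threshold independent of $n$, the $m$-th largest of their values $d_k$ is at most $C\varepsilon^Am^{-A}$, where $C$ does not depend on $\varepsilon$. Their total contribution is therefore at most $C\varepsilon^A\sum_{m\le n}m^{-A}+O(1)$.

The series diverges when $A\le1$. Letting $n\to\infty$ and then $\varepsilon\to0$ proves (c). ∎

## H Proof of Theorem 5

Write $\Psi=\Psi(B)>0$ and $m_n(x)=\max_p\Sigma_n(x)_{pp}$.

**Step 1: a lower bound for every allocation.** Define

$$\Phi(\Lambda)=\int\log\det\big(I+\Lambda^{1/2}F(\omega)\Lambda^{1/2}\big)\,d\omega .$$

For $\xi\ne0$, the matrix $\lambda F(\lambda^{b/D}\xi)$ converges to $|\xi|^{-D/b}B$ as $\lambda\to\infty$, and it is at most $C|\xi|^{-D/b}I$. Substitute $\omega=\lambda^{b/D}\xi$. Dominated convergence and (7) give

$$\lambda^{-b}\Phi(\lambda\Pi)\to\frac\kappa b\psi(\Pi),\qquad\lambda^a\operatorname{tr}[V(\lambda\Pi)\Pi]\to\kappa\psi(\Pi).$$

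The same argument applies along any convergent sequence of allocations. By compactness, both limits are uniform in $\Pi$.

Let $\Pi^*$ maximize $\psi$. Concavity of $\log\det$ gives

$$\Phi(\lambda\Pi^*)\le\Phi(\lambda\Pi)+\lambda\operatorname{tr}[V(\lambda\Pi)(\Pi^*-\Pi)].$$

Consequently, uniformly in $\Pi$,

$$\max_pV(\lambda\Pi)_{pp}\ge\operatorname{tr}[V(\lambda\Pi)\Pi^*]\ge\kappa\lambda^{-a}\Big(\Psi+\frac ab\big(\Psi-\psi(\Pi)\big)-o(1)\Big).$$

By Lemma 2, for every design and every fixed compact $K$ of positive volume,

$$\frac1{|K|}\int_Km_n\ge\kappa\Big(\frac{|K|}{t_n}\Big)^a\Big(\Psi+\frac ab\big(\Psi-\psi(\Pi_n)\big)-o(1)\Big).\tag{17}$$

Taking $K=E$ proves (c).

**Step 2: the average.** Apply (17) to compact subsets exhausting $U$. Since $t_{k-1}\sim t_k\asymp k$, we obtain $s_k\ge(1-o(1))r(t_k)$. On the other hand, Corollary 9.1 and comparison with $\int_0^{t_n}r$ give

$$\sum_{k\le n}\sigma_{p_k}^{-2}s_k\le(1+o(1))\frac{t_nr(t_n)}b,\qquad\sum_{k\le n}\sigma_{p_k}^{-2}r(t_k)\sim\frac{t_nr(t_n)}b .$$

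The negative parts of $s_k-r(t_k)$ sum to $o(n^b)$, and the weighted signed sum is at most $o(n^b)$. The weights are bounded above and below, so

$$\sum_{k\le n}|s_k-r(t_k)|=o(n^b).\tag{18}$$

This proves the second claim of (a).

**Step 3: the last iterate.** Let $K$ be compact and eventually safe, and fix $\theta\in(0,1)$. For large $n$, we have $\max_Km_n\le s_k$ whenever $\theta n\le k\le n$. Averaging over these $k$ and using (18) gives

$$\max_Km_n\le r(t_{\lceil\theta n\rceil})+o(n^{-a}).$$

Also $t_{\lceil\theta n\rceil}\ge(1-C(1-\theta))t_n$. Letting $\theta\to1$ gives

$$\limsup_{n\to\infty}\ \max_Km_n/r(t_n)\le1.\tag{19}$$

Suppose that $|K|>0$ and that $\max_Km_n\le(1-\varepsilon)r(t_n)$ infinitely often. For compact $K'\subset U$ of positive volume, (17) and (19) give

$$(|K'|/v)^a\le1-\varepsilon|K\cap K'|/|K'|.$$

Since $K\subset E$, letting $|K'|\to v$ yields $1\le1-\varepsilon|K|/v$, a contradiction. This completes (a).

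**Step 4: the allocation.** Comparing (17) with (19), on compact sets exhausting $U$, gives $\psi(\Pi_n)\to\Psi$.

If $B\succ0$, the map $\Pi\mapsto B^{1/2}\Pi B^{1/2}$ is injective. The function $X\mapsto\operatorname{tr}X^b$ is strictly concave on positive semidefinite matrices. So $\Pi^*$ is unique, and $\Pi_n\to\Pi^*$ by compactness. Finally, $n=t_n\operatorname{tr}(R\Pi_n)$. ∎

## I Proof of Theorem 6

Let $E$ be the compact set of limits of subsequences of $(x_k)$.

**Step 1: the safe sets concentrate near $E$.** Suppose some neighbourhood of $E$ fails to contain $S_k$ for infinitely many $k$. Along a subsequence, there are then $y_k\in S_k$ converging to some $y\notin E$. A ball around $y$ contains $x_k$ for only finitely many $k$.

Apply (4) to $\phi=u\,\chi(\cdot-y_k)$, where $\chi$ is a fixed smooth bump with small support and $\chi(0)=1$. This gives $\Sigma_{k-1}(y_k)\succeq cI$ along the subsequence. The acquisition values there are thus bounded away from zero.

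However, $d_k\to0$ by Lemma 1 and the information gain bounds of Section F.1, and $s_k\to0$ by Corollary 9.1 applied to $\mathcal X$. This is a contradiction for either rule.

Hence every neighbourhood of $E$ contains $S_k$ for large $k$. In particular, $E$ contains every eventually safe point, including $x_\circ$.

**Step 2: the safety model becomes exact on $E$.** Each query is determined by past data. So, given $\mathcal F_n$, the process $h$ is Gaussian with the usual posterior mean $\mu_n$ and standard deviation $\varsigma_n$.

By Fernique's theorem, $\mathbb E\|h\|_\infty^2<\infty$. Martingale convergence in $C(\mathcal X)$ shows that, almost surely, $\mu_n=\mathbb E[h\mid\mathcal F_n]$ converges uniformly to $\mu_\infty=\mathbb E[h\mid\mathcal F_\infty]$.

The functions $\varsigma_n$ decrease in $n$ and satisfy

$$|\varsigma_n(x)-\varsigma_n(x')|^2\le\operatorname{Var}(h(x)-h(x')).$$

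They are therefore equicontinuous and converge uniformly to a continuous $\varsigma_\infty$. At $x\in E$, arbitrarily many measurements lie arbitrarily close to $x$. Using their centred average as a linear predictor in the variance formula shows that $\varsigma_\infty(x)=0$.

For each fixed $x$, martingale convergence gives

$$\mathbb E[(h(x)-\mu_\infty(x))^2\mid\mathcal F_\infty]=\varsigma_\infty(x)^2\quad\text{almost surely}.$$

Under a regular conditional law of $h$ given $\mathcal F_\infty$, both sides are continuous in $x$. So, almost surely, the identity holds for all $x$. The set $E$ is determined by $\mathcal F_\infty$. Conditionally, $h=\mu_\infty$ almost surely on a countable dense subset of $E$, and by continuity on all of $E$.

**Step 3: identify the limit.** Let $q_\delta$ be the $(1-\delta)$-quantile of the standard normal distribution, and put $\bar h_n=\mu_n+q_\delta\varsigma_n$. Then

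$$S_{n+1}=\{x_\circ\}\cup\{\bar h_n\le z_{\max}\}.$$

By Step 2, $\bar h_n$ converges uniformly to a continuous function $\bar h_\infty$ that equals $h$ on $E$.

Put $U_0=\{x\in\mathcal X:\bar h_\infty(x)<z_{\max}\}$. This set is relatively open, and its compact subsets are eventually safe by uniform convergence. Step 1 gives $U_0\subset E$, and hence

$$U_0=E\cap\{h<z_{\max}\}.$$

So $U_0$ is both open and closed in $\{h<z_{\max}\}$, which makes it a union of connected components of that set. It contains $x_\circ$, and therefore has positive volume.

Every point of $E$ other than $x_\circ$ satisfies $\bar h_\infty\le z_{\max}$, by uniform convergence. Thus $E\setminus U_0\subset\{h=z_{\max}\}$. This level set almost surely has volume zero, by Fubini's theorem and the positive variance of $h$. The boundary of the convex set $\mathcal X$ also has volume zero.

Hence $U=U_0\cap\operatorname{int}\mathcal X$ satisfies $|U|=|E|>0$. Together with Step 1, this shows that the safe sets settle. ∎
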